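\documentclass[aps,pra,onecolumn]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{Rejecting local realism with $p$-values that are optimal up to a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The prediction-based-ratio (PBR) protocol of Zhang, Glancy, and Knill
[Phys. Rev. A \textbf{84}, 062118 (2011)] returns $p$-values that are
valid against local realistic models with memory and decay at the best
exponential rate. After $n$ trials, this guarantee leaves open a factor
$e^{o(n)}$. We give a protocol that reduces the factor to a constant.
It applies to any finite Bell scenario and needs neither a Bell
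inequality nor knowledge of the source. For a generic stable source, the
factor by which any other valid $p$-value improves on it is bounded in
probability. We also determine the size of this optimal $p$-value. It is
the PBR $p$-value of an analyst who knows the source, multiplied by
$n^{-\tau/2+o(1)}$, where $\tau$ is given by a trace formula and need not
be an integer. Every protocol that reports the reciprocal of a test
supermartingale is worse by a power of $n$. Near the ideal
Clauser-Horne-Shimony-Holt configuration, $\tau\approx0.53$ and the
power is close to one.
\end{abstract}

\maketitle

\section{Introduction}
\label{sect:introduction}

The violation of a Bell inequality is evidence against local realism
(LR)~\cite{Bell}. In the Clauser-Horne-Shimony-Holt (CHSH)
test~\cite{Clauser}, two parties each pick one of two settings uniformly
at random and record an outcome $\pm1$. They win the trial if their
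outcomes differ when both picked the second setting and agree otherwise.
Every LR model satisfies
\begin{equation}
\text{Prob}(\text{win})\leq 3/4, \label{eq:CHSH}
\end{equation}
whereas quantum mechanics reaches $(2+\sqrt2)/4$. The evidence from $n$
trials is reported as a $p$-value, which should be valid even for LR
models that remember earlier trials~\cite{Barrett,Gill}. The
prediction-based-ratio (PBR) protocol of Zhang, Glancy, and
Knill~\cite{ZGK,ZGK2} provides such a $p$-value for any Bell test. Their
main theorem adds that, for independent and identically distributed
(i.i.d.) trials, this $p$-value is $e^{-nS+o(n)}$. Here $S$ is the
statistical strength~\cite{VanDam}, which is the best possible rate.

This theorem leaves three questions open. First, how much evidence must
be lost in learning the source? Universal portfolios limit the loss to a
power of $n$~\cite{Cover,WSJ}, and the power is known for several
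particular constructions in exponential families~\cite{GdR,Hao}. These
results concern test supermartingales and other statistics of bounded
expectation. They do not determine what an arbitrary valid $p$-value can
achieve. Second, how much is lost in the use of Markov's inequality?
Wills \emph{et al.}~\cite{Wills} answered both questions for Bernoulli
trials, where a PBR $p$-value exceeds the exact binomial one by a factor
of order $n$. The binomial $p$-value for the number of wins is valid
against memory~\cite{Bierhorst,Elkouss} and is optimal for isotropic CHSH
sources, but for other sources counting wins discards
evidence~\cite{You}. Third, what does memory cost? It does not change the
rate~\cite{ZGK,Brandao}. It can increase the tail probabilities of a
given Bell score~\cite{Elkouss}, but that leaves open whether a better
statistic avoids the increase.

Here we answer these questions for generic sources in any finite Bell
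scenario. We construct a \emph{targeted PBR protocol} and prove that its
$p$-value is optimal among all valid $p$-values up to a factor that stays
bounded in probability as $n$ grows. The protocol runs one PBR analysis
for each integer $j$, with predictions that presume that the final
evidence will be $e^j$, and it reports the largest target reached. The
same predictions define LR models with memory, and these models show that
no other analysis does substantially better. We also compute the power of
$n$ in the optimal $p$-value, for any smooth family of possible sources.

Several ingredients have precedents. Bets that depend on the remaining
time and on the distance to a target were used for bounded means by
Vor\'a\v{c}ek and Orabona~\cite{STaR}; see also
Refs.~\cite{Wills,Taga,Clerico}. The logarithmic gain from knowing the
endpoint of a random walk is familiar from insider
trading~\cite{Pikovsky}. Trace formulas for the loss of plug-in
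predictions, like Lemma~\ref{lem:plugin} below, appear in
Refs.~\cite{GdR,Hao}. Our converse adapts to $p$-values the competitive
optimality of log-optimal bets~\cite{BellCover,Larsson} and the mixture
bounds of universal coding~\cite{Rissanen,Clarke}. To our knowledge, the
constant-factor optimality and the exponent of the optimal $p$-value for
an unknown source are new.

Section~\ref{sect:results} defines the protocols, states the results,
and evaluates them for the CHSH test. The proofs are in
Sec.~\ref{sect:theory}, with supporting calculations in the Appendix.

\section{Comparison of Protocols}
\label{sect:results}

The settings and outcomes of one trial form an element $x$ of a finite
set, and the data are $\bx=(x_1,\ldots,x_n)$. For a fixed setting
distribution, the LR distributions of $x$ form a polytope $\cL$ that
contains a positive distribution $p^0$, meaning one with no zero entries.
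The general results use nothing else about $\cL$. An \emph{LR model with
memory} is a distribution $P$ of $\bx$ such that the distribution of each
$x_k$ given $x_1,\ldots,x_{k-1}$ is in $\cL$. A $p$-value $p$ is a
function of $\bx$, and possibly of independent random numbers. It is
\emph{valid} if $P(p\leq\alpha)\leq\alpha$ for all such $P$ and all
$\alpha\geq0$. Logarithms are natural. We write $Y_n=O_P(a_n)$ if
$\lim_{C\to\infty}\limsup_n\text{Prob}(|Y_n|>Ca_n)=0$.

\subsection{PBR Protocol}

For a positive distribution $b$, let $\pi_b$ be the unique minimizer over
$p\in\cL$ of the Kullback-Leibler divergence
$D(b\|p)=\sum_x b(x)\ln[b(x)/p(x)]$. The statistical strength is
$S(b)=D(b\|\pi_b)$, and the PBR is $R_b=b/\pi_b$. The first-order
condition for this convex problem, which characterizes $\pi_b$,
is~\cite{Acin,ZGK}
\begin{equation}
\E_p R_b\leq 1\quad\text{for all }p\in\cL. \label{eq:pbr}
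\end{equation}
In particular, $b\leq R_b\leq R_{\max}\equiv1/\min_x p^0(x)$.

A sequence of \emph{predictions} consists of positive distributions
$b_0,\ldots,b_{n-1}$, where $b_k$ depends only on $x_1,\ldots,x_k$. It
determines
\begin{equation}
W_k=\prod_{l=1}^k R_{b_{l-1}}(x_l),\qquad
B(\bx)=\prod_{l=1}^n b_{l-1}(x_l),\qquad
P(\bx)=\prod_{l=1}^n \pi_{b_{l-1}}(x_l)=\frac{B(\bx)}{W_n}.
\label{eq:WBP}
\end{equation}
By Eq.~\eqref{eq:pbr}, $W_k$ is a supermartingale under every LR model
with memory. Note that $P$ is itself such a model. The PBR protocol takes
$b_k$ to be an estimate of the source distribution $q$ and returns
$p^{(\text{PBR})}=\min(1,1/W_n)$. An analyst who knew $q$ would obtain
$W_n=e^{L_n}$, where
\begin{equation}
L_n=\sum_{k=1}^n\ln R_q(x_k).
\end{equation}
We use $L_n$ as the reference for all comparisons.

\subsection{Targeted PBR Protocol}
\label{subsect:protocol}

Fix the planned number of trials $n\geq2$ and a family $\cM$ of
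anticipated sources. The family is a smooth embedded $m$-dimensional
manifold of positive distributions outside $\cL$. The default choice is
the set of all positive no-signaling distributions outside $\cL$ with the
given setting distribution. A parametric model of the apparatus, or a
single point, is also allowed. The choice does not affect validity.

For a positive $q\notin\cL$, put $\ell_q=\ln R_q-S(q)$ and
$V_q=\E_q\ell_q^2>0$. For real $\theta$, define the tilted distribution
\begin{equation}
q[\theta]=q\,\bigl(1+\chi(\theta)\ell_q/V_q\bigr),
\end{equation}
where $\chi$ clips its argument at $\pm V_q/(2\max_x|\ell_q(x)|)$. Thus
$q[\theta]\geq q/2$, and the mean of $\ell_q$ under $q[\theta]$ is
$\chi(\theta)$.

Let $N=2^I$ be the largest power of two with $N\leq n/2$, and let
$n_1=n-N$. For each integer target $j\geq0$, the predictions are made in
two stages. The corresponding quantities in Eq.~\eqref{eq:WBP} are
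denoted by $W_k^{(j)}$, $B^{(j)}$, and $P^{(j)}$.

\emph{Learning stage.} Put $s=\lfloor j/\sqrt n\rfloor/\sqrt n$, which is
approximately the strength needed to reach the target. Let $\cM_s$ be the
closure of $\{q'\in\cM:S(q')=s\}$, or the closure of $\cM$ if that set is
empty. Let $q_k$ maximize the likelihood of $x_1,\ldots,x_k$ over
$\cM_s$, with ties broken by a fixed rule. With $u$ the uniform
distribution, the predictions are
\begin{equation}
b_k=\frac{kq_k+u}{k+1},\qquad 0\leq k<n_1. \label{eq:learning}
\end{equation}
Let $\hat q$ be the same expression at $k=n_1$.

\emph{Steering stage.} Number the last $N$ trials backward by
$y_r=x_{n+1-r}$, so that they are observed in the order
$y_N,\ldots,y_1$. For $i=I,\ldots,0$, block $i$ consists of the integers
$r$ with $2^{i-1}<r\leq2^i$. At the start of block $i$, compute the
anticipated shortfall
\begin{equation}
z_i=j-\ln W^{(j)}_{n-2^i}-2^iS(\hat q).
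\end{equation}
If $|z_i|>2^{2i/3}$ or $\hat q\in\cL$, predict $\hat q$ throughout the
block. Otherwise, the prediction for $y_r$ is
\begin{equation}
\hat q\Bigl[\frac1r\Bigl(z_i-\sum_{r<r'\leq2^i}\ell_{\hat q}(y_{r'})\Bigr)\Bigr].
\label{eq:steering}
\end{equation}
In words, the remaining trials are predicted to make up the shortfall.

Let $J$ be the largest $j$ with $W_n^{(j)}\geq e^j$, or $0$ if there is
none. The protocol returns
\begin{equation}
p^\star=\min(1,2e^{-J}).
\end{equation}
Targets above $n\ln R_{\max}$ cannot be reached. The protocol therefore
requires $O(n^2)$ optimizations, each of a dimension independent of $n$.

\subsection{Performance of the Protocols}
\label{subsect:performance}

Let $q\notin\cL$ be positive, and write $\ell=\ell_q$ and $V=V_q$. The LR
distributions that saturate Eq.~\eqref{eq:pbr} form a face
$F_q=\{p\in\cL:\E_pR_q=1\}$, which contains $\pi_q$. We call $q$
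\emph{nondegenerate} if $\pi_q$ is in the relative interior of $F_q$.

Let $H$ be the space of real functions of $x$ with mean zero under $q$,
with the inner product $(g,h)=\E_q(gh)$. Consider the subspaces
\begin{equation}
T=\text{span}\{p/\pi_q-1:p\in F_q\},\qquad
M=\{v/q: v\text{ is tangent to $\cM$ at }q\},\qquad
M_0=M\cap\ell^\perp,
\end{equation}
where the last two are defined for $q\in\cM$. The space $T$ describes the
changes that an LR model can make while staying on the face. The space
$M_0$ describes the changes of the source that preserve its strength to
first order. Let $\Pi$, $\Pi_\ell$, $\Pi_M$, and $\Pi_0$ be the
orthogonal projections of $H$ onto $T^\perp$, $\text{span}(\ell)$, $M$,
and $M_0$. Define
\begin{equation}
\kappa=\tr(\Pi\Pi_\ell),\qquad
\tau=\kappa-\tr(\Pi\Pi_0),\qquad
\rho=\tr(\Pi\Pi_M).
\label{eq:exponents}
\end{equation}

We call $q\in\cM$ \emph{regular} if it is nondegenerate and either
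$M_0\neq M$ or $S$ is constant on $\cM$. A \emph{regular prior} is a
probability measure $\mu$ on the regular points that has a density with
respect to volume on $\cM$. When $\cM$ is a single nondegenerate point,
$\mu$ is the point mass. For the default family, almost every point is
regular (App.~\ref{app:geometry}), so every prior with a density
qualifies. We write $q^n$ for the distribution of $n$ i.i.d. trials and
$Q_\mu=\int q^n\,\mu(dq)$.

\begin{theorem}
\label{thm:main}
The targeted PBR protocol has the following properties.
\begin{enumerate}
\item[(a)] For every $n\geq 2$, $p^\star$ is valid.
\item[(b)] For i.i.d. trials from any regular $q\in\cM$,
\begin{equation}
-\ln p^\star=L_n+\frac\tau2\ln n+O_P\bigl(\sqrt{\ln n}\bigr).
\label{eq:main_size}
\end{equation}
\item[(c)] For every regular prior $\mu$,
\begin{equation}
\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \sup_{p\ \mathrm{valid}}\
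Q_\mu\bigl(p\leq p^\star/t\bigr)=0.
\label{eq:main_opt}
\end{equation}
\end{enumerate}
\end{theorem}

Part (c) compares the two $p$-values on the same data. The competitor may
be randomized and may depend on $n$ and $\mu$, whereas $p^\star$ does not
depend on $\mu$. Some averaging over sources is necessary, because a
competitor can guess $q$ and use the family $\{q\}$, for which
$\tau=\kappa$. Since $L_n/n\to S(q)$, part (b) contains the optimal rate
of Ref.~\cite{ZGK} at regular points. To keep that rate at the other
sources too, one can report $2\min(p^\star,p^{(\text{PBR})})$, which
still satisfies (a) and (c).

No choice of predictions gives the PBR protocol property (c).

\begin{proposition}
\label{prop:markov}
Let $Y_n\geq0$ be any statistic whose expectation is at most $1$ under
every LR model with memory. If $q$ is drawn from a regular prior and
$\bx$ from $q^n$, then
\begin{equation}
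\ln Y_n\leq L_n-\frac\rho2\ln n+O_P\bigl(\sqrt{\ln n}\bigr).
\end{equation}
Hence $1/Y_n\geq p^\star\, n^{(\tau+\rho)/2-o(1)}$ in probability, and
$\tau+\rho\geq\kappa>0$.
\end{proposition}

The effect of memory is easiest to see when the source is known. By
Theorem~\ref{thm:main}, the optimal $p$-value is then
$e^{-L_n}n^{-\kappa/2+o(1)}$, with $\kappa\leq1$. Without memory, the
classical factor $n^{-1/2}$~\cite{BahadurRao} is available.

\begin{proposition}
\label{prop:memory}
For each positive $q\notin\cL$ there is a constant $C$ with the following
property. If the trials are independent, with arbitrary distributions
$p_1,\ldots,p_n\in\cL$, then
$\mathrm{Prob}(L_n\geq t)\leq Cn^{-1/2}e^{-t}$ for all $t\geq nS(q)/2$.
\end{proposition}

Against LR models that only drift, one can therefore report
$Cn^{-1/2}e^{-L_n}$ whenever $L_n\geq nS(q)/2$. For a known nondegenerate
source, allowing the models to react to earlier trials costs every
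analysis a factor of at least $n^{(1-\kappa)/2-o(1)}$.

\subsection{Application to the CHSH Test}
\label{subsect:chsh}

Take the CHSH test with uniform settings and the default family, for
which $m=8$. The following facts are proved in App.~\ref{app:chsh}. Every
point of $\cM$ is regular. An isotropic source gives probability $w/8$ to
each winning combination and $(1-w)/8$ to each losing one, where
$3/4<w<1$. At such a source $\kappa=1$, $\rho=2-\tau$, and
\begin{equation}
\tau=1-3\sigma(1)-2\sigma(3+2\sqrt2)-2\sigma(3-2\sqrt2),\qquad
\sigma(\nu)=\frac{\nu\zeta}{(\nu+3)^2+\nu\zeta},\qquad
\zeta=\frac{(4w-3)^2}{w(1-w)}.
\label{eq:chsh_tau}
\end{equation}
At the quantum maximum, $\tau\approx0.531$ and $\rho\approx1.469$. The
exponents are continuous in $q$. For sources near the ideal one, the
optimal $p$-value is thus about $e^{-L_n}n^{-0.27}$. This is smaller than
the PBR $p$-value of an analyst who is told the source. A PBR protocol
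that has to learn the source gets at best about $e^{-L_n}n^{0.73}$.

For sources with unbiased outcomes, $\kappa=1$ holds only if the winning
probabilities at the four setting pairs are equal. Any imbalance
therefore makes memory cost a positive, though possibly small, power of
$n$.

As a check, suppose that only wins and losses are recorded. Then $T=0$,
$m=1$, and $M_0=0$, so $\tau=\rho=1$. This agrees with the Bernoulli
expansions in Theorem~2 of Ref.~\cite{Wills}.

\section{Theory}
\label{sect:theory}

We have to follow both $W_n$ and $B$. To treat them together, let the
label $A$ stand for either the identity operator $1$ or the projection
$\Pi$, and put
\begin{equation}
\gamma_b^{1}=\ln(b/q),\qquad \gamma_b^{\Pi}=\ln(R_b/R_q).
\end{equation}
The following facts are proved in App.~\ref{app:geometry}.

\begin{lemma}
\label{lem:geometry}
The map $b\mapsto\pi_b$ is Lipschitz on compact sets of positive
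distributions. Let $q$ be nondegenerate. Then $0<\kappa\leq1$. All $b$
near $q$ are nondegenerate with $F_b=F_q$, and $\pi_b$ is smooth there.
For such $b=q(1+g)$,
\begin{equation}
\gamma^A_b=Ag+O(\|g\|^2),\qquad
\E_q\gamma^A_b=-\tfrac12\|Ag\|^2+O(\|g\|^3),\qquad
S(b)=S(q)+(g,\ell)+O(\|g\|^2).
\label{eq:expansions}
\end{equation}
\end{lemma}

By smoothness, the constants in Eq.~\eqref{eq:expansions} are uniform as
$q$ varies in a small neighborhood of a nondegenerate point. The
estimates in Lemmas~\ref{lem:plugin} and~\ref{lem:steering} inherit this
uniformity. The letter $C$ denotes constants that do not depend on the
number of trials and may change from line to line.

\subsection{Validity}

Under an LR model with memory, $\E W_n^{(j)}\leq1$ for every $j$. Let
$0<\alpha<1$ and $j_0=\lceil\ln(2/\alpha)\rceil$. If $p^\star\leq\alpha$,
some target $j\geq j_0$ is reached. By Markov's inequality, this has
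probability at most $\sum_{j\geq j_0}e^{-j}<2e^{-j_0}\leq\alpha$. This
proves Theorem~\ref{thm:main}(a). By optional stopping, the argument also
applies if the experiment ends early and the $W^{(j)}$ are evaluated at
the stopping time.

\subsection{Learning Stage}

For i.i.d. samples $x_1,x_2,\ldots$ from $q$, let
$e_k=\delta_{x_k}/q-1\in H$, where $\delta_{x_k}$ is the point mass at
$x_k$, and let $\bar e_k=(e_1+\cdots+e_k)/k$. For $g\in H$ we have
$(g,e_k)=g(x_k)$. Hence the $e_k$ are bounded i.i.d. vectors with mean
zero and identity covariance, and $\E\|\bar e_k\|^\nu=O(k^{-\nu/2})$ for
every $\nu>0$.

\begin{lemma}
\label{lem:plugin}
Let $q$ be nondegenerate and let $\Pi'$ be an orthogonal projection on
$H$. Suppose that the predictions $b_0,\ldots,b_{n'-1}$ satisfy
$b_k\geq1/[C(k+1)]$ and, for $k\geq1$,
\begin{equation}
\|b_k/q-1-\Pi'\bar e_k\|\leq C\bigl(\|\bar e_k\|^2+1/k+1/\sqrt{n'}\bigr).
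\label{eq:plugin_cond}
\end{equation}
Then the sums $Z^A=\sum_{k=0}^{n'-1}\gamma^A_{b_k}(x_{k+1})$ satisfy
\begin{equation}
Z^1=-\tfrac12\tr(\Pi')\ln n'+O_P(1),\qquad
Z^\Pi=-\tfrac12\tr(\Pi\Pi')\ln n'+O_P\bigl(\sqrt{\ln n'}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $\beta_k=1/k+1/\sqrt{n'}$. By Eq.~\eqref{eq:plugin_cond},
$\E\|b_k/q-1\|^\nu=O(k^{-\nu/2})$ for every $\nu$. So the probability
that $b_k$ lies outside the neighborhood of Lemma~\ref{lem:geometry}
decays faster than any power of $k$. On that event,
$|\gamma^A_{b_k}|=O(\ln(k+1))$, since $b_k\leq R_{b_k}\leq R_{\max}$.
Equation~\eqref{eq:expansions} therefore gives
\begin{equation}
\E\bigl\|\gamma^A_{b_k}-A\Pi'\bar e_k\bigr\|^2=O(\beta_k^2),\qquad
\E\bigl|\E_q\gamma^A_{b_k}+\tfrac12\|A\Pi'\bar e_k\|^2\bigr|=O(\beta_k/\sqrt k),
\end{equation}
where $\E_q$ averages over the argument of $\gamma^A_{b_k}$ only. The
variables
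$\gamma^A_{b_k}(x_{k+1})-\E_q\gamma^A_{b_k}-(A\Pi'\bar e_k,e_{k+1})$ are
thus martingale differences with variances $O(\beta_k^2)$. Both
$\sum_{k<n'}\beta_k^2$ and $\sum_{k<n'}\beta_k/\sqrt k$ are bounded, so
\begin{equation}
Z^A=\sum_{k=1}^{n'-1}t_k^A+O_P(1),\qquad
t_k^A=(A\Pi'\bar e_k,e_{k+1})-\tfrac12\|A\Pi'\bar e_k\|^2.
\end{equation}

We have $\E t_k^A=-\tr(A\Pi')/(2k)$. The first terms of the $t_k^A$ are
uncorrelated and have variances $O(1/k)$. For the second terms, note that
$k^2\|A\Pi'\bar e_k\|^2-k\tr(A\Pi')$ is a martingale with variance
$O(k^2)$. Their covariance at indices $k\leq l$ is therefore $O(l^{-2})$.
It follows that $\sum_kt_k^A$ has variance $O(\ln n')$, which proves the
claim for $Z^\Pi$.

For $A=1$, direct expansion gives
\begin{equation}
\frac{k}{k+1}\,t_k^1=\frac{k+1}2\|\Pi'\bar e_{k+1}\|^2-\frac k2\|\Pi'\bar e_k\|^2
-\frac{\|\Pi'e_{k+1}\|^2}{2(k+1)}.
\end{equation}
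On summing, the first two terms telescope to $O_P(1)$. The last terms are
independent with summable variances, and they contribute
$-\frac12\tr(\Pi')\ln n'+O_P(1)$. Finally, $\sum_k\E|t_k^1|/(k+1)$ is
bounded, so the factor $k/(k+1)$ can be dropped.
\end{proof}

The next lemma, proved in App.~\ref{app:estimation}, shows that the
learning stage is of this form.

\begin{lemma}
\label{lem:mle}
Let $q\in\cM$ be regular and let $|s-S(q)|$ be sufficiently small. Every
maximizer $q_k$ of the likelihood over $\cM_s$ satisfies
\begin{equation}
q_k/q-1=\Pi_0\bar e_k+O\bigl(\|\bar e_k\|^2+|s-S(q)|\bigr).
\end{equation}
Every maximizer over the closure of $\cM$ satisfies
$q_k/q-1=\Pi_M\bar e_k+O(\|\bar e_k\|^2)$.
\end{lemma}

\subsection{Steering Stage}

We first analyze the steering stage when $\hat q$ is the distribution of
the data. The stage depends on the target only through
$\Delta=j-\ln W^{(j)}_{n_1}$. Since the relevant target depends on the
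data, we need a bound that holds for all $\Delta$ at once.

\begin{lemma}
\label{lem:steering}
Let $\hat q=q$ be nondegenerate, and let $y_1,\ldots,y_N$ be i.i.d. from
$q$. Let $\Sigma^A$ be the sum over $r$ of $\gamma^A_b(y_r)$, where $b$
is the prediction made for $y_r$. There are functions $\Gamma$ and
$K\geq0$ of $q$ and $y_1,\ldots,y_N$ such that
\begin{equation}
\Gamma=\frac\kappa2\ln N+O_P\bigl(\sqrt{\ln N}\bigr),\qquad K=O_P(1),
\label{eq:GammaK}
\end{equation}
and such that, for all data and all real $\Delta$,
\begin{equation}
|\Sigma^\Pi-\Gamma|+\bigl|\Sigma^1-\tfrac12\ln N\bigr|\leq\tfrac12|c|+K,
\qquad c\equiv\Delta-\sum_{r=1}^N\ln R_q(y_r)-\Gamma.
\label{eq:steering_bound}
\end{equation}
\end{lemma}

\begin{proof}
Put $\phi^A(\theta,x)=\gamma^A_{q[\theta]}(x)$ and $a^A=A\ell/V\in H$. By
Lemma~\ref{lem:geometry}, $\phi^A$ is Lipschitz in $\theta$ on the whole
real line and smooth near $\theta=0$, where it has value $0$ and
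derivative $a^A$. Hence, for all real $\theta$ and $\theta'$,
\begin{equation}
|\phi^A(\theta,x)-\phi^A(\theta',x)-(\theta-\theta')a^A(x)|
\leq C|\theta-\theta'|\,(|\theta|+|\theta'|).
\label{eq:phi}
\end{equation}
Let $\xi_r=\ell(y_1)+\cdots+\ell(y_r)$ and $d_i=z_i-\xi_{2^i}$. The
prediction in Eq.~\eqref{eq:steering} is $q[(\xi_r+d_i)/r]$. We compare
it with the ideal choice $q[\xi_r/r]$. Define
\begin{equation}
G_i^A=\sum_{r\in\text{block }i}\phi^A(\xi_r/r,y_r),\qquad
\Gamma^A=\sum_{i=0}^IG_i^A,\qquad \Gamma=\Gamma^\Pi.
\end{equation}

\emph{The ideal sums.} By Eq.~\eqref{eq:phi},
\begin{equation}
\phi^A(\xi_r/r,y_r)=\phi^A(\xi_{r-1}/r,y_r)+\frac{\ell(y_r)a^A(y_r)}r
+O\Bigl(\frac{1+|\xi_r|}{r^2}\Bigr).
\end{equation}
The last terms sum to $O_P(1)$. The middle terms sum to
$\tr(A\Pi_\ell)\ln N+O_P(1)$. For the first terms, read the data in the
order $y_1,y_2,\ldots$, and form $\bar e_k$ from this sequence. Then
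$\Pi_\ell\bar e_k=(\xi_k/k)\ell/V$. Because
$|\chi(\theta)-\theta|\leq C\theta^2$, the predictions
$b_k=q[\xi_k/(k+1)]$ satisfy the hypotheses of Lemma~\ref{lem:plugin}
with $\Pi'=\Pi_\ell$. Adding the three contributions gives the claim for
$\Gamma$, and also
\begin{equation}
\Gamma^1=\tfrac12\ln N+O_P(1). \label{eq:Gamma1}
\end{equation}

\emph{A bound for all blocks.} Equation~\eqref{eq:phi} also gives
$\phi^A(\xi_r/r,y_r)=\xi_{r-1}a^A(y_r)/r+O(1/r+\xi_r^2/r^2)$. The leading
terms have mean zero, are uncorrelated, and have variances $O(1/r)$. So
$\E|G_i^A|$ is bounded uniformly in $i$. Together with Doob's maximal
inequality, this shows that
\begin{equation}
U=1+\sum_{i=0}^I2^{-i/12}\Bigl[2^{-i/2}\max_{r\leq2^i}|\xi_r|
+\sum_A\Bigl(2^{i/2}\Bigl|\sum_{r\in\text{block }i}\frac{a^A(y_r)}r\Bigr|+|G_i^A|\Bigr)\Bigr]
\end{equation}
has bounded expectation. It does not depend on $\Delta$, and for every
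$i$,
\begin{equation}
\max_{r\leq2^i}|\xi_r|\leq U2^{7i/12},\qquad
\Bigl|\sum_{r\in\text{block }i}\frac{a^A(y_r)}r\Bigr|\leq U2^{-5i/12},\qquad
|G_i^A|\leq U2^{i/12}.
\label{eq:U}
\end{equation}

\emph{The actual sums.} The rest of the argument is deterministic. Let
$\tilde G_i^A$ be the contribution of block $i$ to $\Sigma^A$. Put
$\eta_i=\sum_A|\tilde G_i^A-G_i^A|$ and $\eta=\sum_i\eta_i$. We claim
that
\begin{equation}
\eta_i\leq CU^42^{-i/6}(1+|d_i|)^{3/4}. \label{eq:eta_i}
\end{equation}
If $|z_i|\leq2^{2i/3}$, then $|d_i|\leq2U2^{2i/3}$. The sum of $r^{-2}$
over the block is $O(2^{-i})$, so Eqs.~\eqref{eq:phi} and~\eqref{eq:U}
give $\eta_i\leq CU2^{-i/3}|d_i|$. The claim follows from
$|d_i|^{1/4}\leq(2U)^{1/4}2^{i/6}$. If $|z_i|>2^{2i/3}$, then
$\tilde G_i^A=0$, so $\eta_i\leq2U2^{i/12}=2U2^{-i/6}2^{i/4}$. In this
case $2^{2i/3}<|d_i|+U2^{7i/12}$, so either $2^{2i/3}\leq2|d_i|$ or
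$2^{i/12}\leq2U$. Both alternatives imply
$2^{i/4}\leq8U^3(1+|d_i|)^{3/4}$, and the claim follows again.

The definition of $z_i$ gives $d_i=c+\Gamma-\sum_{i'>i}\tilde G^\Pi_{i'}$.
Therefore
\begin{equation}
1+|d_i|\leq1+|c|+\eta+\sum_{i'\leq i}|G^\Pi_{i'}|\leq CU2^{i/12}(1+|c|+\eta).
\end{equation}
Insert this into Eq.~\eqref{eq:eta_i} and sum over $i$. Since
$\sum_i2^{-i/6+i/16}$ converges, Young's inequality gives
\begin{equation}
\eta\leq CU^5(1+|c|+\eta)^{3/4}\leq\tfrac13(1+|c|+\eta)+CU^{20}.
\end{equation}
Hence $\eta\leq\frac12|c|+CU^{20}$. This proves
Eq.~\eqref{eq:steering_bound} with $K=CU^{20}+|\Gamma^1-\frac12\ln N|$,
which is $O_P(1)$ by Eq.~\eqref{eq:Gamma1}.
\end{proof}

\subsection{Size of the $p$-value}

We now prove Theorem~\ref{thm:main}(b). Let the trials be i.i.d. from a
regular $q$, and put $m_0=\dim M_0$. Call the intervals
$[h\sqrt n,(h+1)\sqrt n)$, with $h$ an integer, \emph{bins}. All targets
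in a bin share the same learning stage.

Fix a constant $C_0$, and consider a bin that meets the interval
$nS(q)\pm C_0\sqrt n$. It has $|s-S(q)|\leq(C_0+1)/\sqrt n$. By
Lemma~\ref{lem:mle}, its learning stage satisfies the hypotheses of
Lemma~\ref{lem:plugin} with $\Pi'=\Pi_0$ and $n'=n_1$, and
$\hat q-q=O_P(n^{-1/2})$.

Condition on the first $n_1$ trials, and suppose that
$\|\hat q-q\|\leq C_1/\sqrt n$ for a constant $C_1$. For large $n$,
$\hat q$ is nondegenerate. For any event $\mathcal E$ concerning the last
$N$ trials, the Cauchy-Schwarz inequality gives
\begin{equation}
q^N(\mathcal E)^2\leq\Bigl(\sum_x\frac{q(x)^2}{\hat q(x)}\Bigr)^N\hat q^N(\mathcal E)
\leq C\,\hat q^N(\mathcal E),
\end{equation}
because the sum is $1+O(1/n)$. We may therefore apply
Lemma~\ref{lem:steering} at the point $\hat q$, and
Eq.~\eqref{eq:GammaK} remains true under $q^N$. The values of $\kappa$ at
$\hat q$ and $q$ differ by $O(n^{-1/2})$. Moreover, by
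Eq.~\eqref{eq:expansions}, the sums of $\ln(\hat q/q)$ and of
$\ln(R_{\hat q}/R_q)$ over the last $N$ trials have bounded conditional
means and variances. Since $C_1$ can be taken arbitrarily large, the
corresponding $O_P$ estimates hold unconditionally.

Combining the two stages, we find that the variable
$\Lambda=\ln W^{(j)}_{n_1}+\sum_r\ln R_{\hat q}(y_r)+\Gamma$, which is
the same for all $j$ in the bin, satisfies
\begin{equation}
\Lambda=L_n+\frac\tau2\ln n+O_P\bigl(\sqrt{\ln n}\bigr).
\label{eq:Lambda}
\end{equation}
In Eq.~\eqref{eq:steering_bound} we have $c=j-\Lambda$. So there is a
nonnegative $K'=O_P(1)$ such that, for all $j$ in the bin,
\begin{equation}
\bigl|\ln W_n^{(j)}-\Lambda\bigr|
+\Bigl|\ln\frac{B^{(j)}(\bx)}{q^n(\bx)}-\frac{1-m_0}2\ln n\Bigr|
\leq\tfrac12|j-\Lambda|+K'.
\label{eq:bin}
\end{equation}

The number of bins under consideration is bounded for fixed $C_0$, and
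$L_n-nS(q)=O_P(\sqrt n)$. Hence Eqs.~\eqref{eq:Lambda} and~\eqref{eq:bin}
also hold for the random bin that contains $L_n$. By the Berry-Esseen
theorem, this bin contains the whole interval $L_n\pm n^{1/4}$ with
probability tending to one. With probability tending to one, it then also
contains the interval $\Lambda\pm(2K'+1)$.

By Eq.~\eqref{eq:bin}, a target in this bin is reached if
$j\leq\Lambda-2K'$ and is missed if $j>\Lambda+2K'$. To reach a target in
a higher bin, one needs $W_n^{(j)}e^{-L_n}\geq\exp(n^{1/4})$. But
$\E_{q^n}(W_n^{(j)}e^{-L_n})=\E_{\pi_q^n}W_n^{(j)}\leq1$, and only $O(n)$
targets can be reached at all. By Markov's inequality, the probability of
reaching a target in a higher bin tends to zero. We conclude that
\begin{equation}
J=\Lambda+O_P(1),
\end{equation}
which proves Theorem~\ref{thm:main}(b). Setting $j=J$ in
Eq.~\eqref{eq:bin} and using $P^{(j)}=B^{(j)}/W_n^{(j)}$, we also obtain
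\begin{equation}
\ln\frac{e^JP^{(J)}(\bx)}{q^n(\bx)}=\frac{1-m_0}2\ln n+O_P(1).
\label{eq:key}
\end{equation}
The remainder here is $O_P(1)$, because the fluctuations of $\Lambda$
cancel between $J$ and $\ln W_n^{(J)}$.

\subsection{Optimality}

We now prove Theorem~\ref{thm:main}(c). A regular prior can be
approximated in total variation by regular priors with compact support
and bounded density. It suffices to treat these. For such a $\mu$, every
ball of radius $r$ has measure at most $Cr^m$.

Let $f$ be the empirical distribution of $\bx$. Pinsker's inequality and
the bound on balls give
\begin{equation}
\frac{Q_\mu(\bx)}{q^n(\bx)}
=e^{nD(f\|q)}\int e^{-nD(f\|q')}\mu(dq')
\leq e^{nD(f\|q)}\int e^{-n\|f-q'\|_1^2/2}\mu(dq')
\leq Ce^{nD(f\|q)}n^{-m/2}.
\label{eq:mixture}
\end{equation}
Under $q^n$ we have $nD(f\|q)\leq n\|\bar e_n\|^2=O_P(1)$. With
Eq.~\eqref{eq:key}, this yields
\begin{equation}
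\frac{Q_\mu(\bx)}{e^JP^{(J)}(\bx)}=O_P\bigl(n^{-(1+m-m_0)/2}\bigr).
\label{eq:domination}
\end{equation}
An $O_P$ estimate that holds for each regular $q$ also holds when $q$ is
drawn from $\mu$, by Fatou's lemma and dominated convergence.

There are two cases. If $S$ is not constant on $\cM$, then $m_0=m-1$ at
every regular point. The bound in Eq.~\eqref{eq:domination} is then
$O_P(1/n)$, and $J$ has $O(n)$ possible values. If $S$ is constant, then
$m_0=m$. The bound is $O_P(1/\sqrt n)$, and $J$ is within $O_P(\sqrt n)$
of the fixed number $nS$. In either case, for each $\varepsilon>0$ there
are a constant $C_\varepsilon$ and nonrandom finite sets $\mathcal J_n$
of targets such that
\begin{equation}
\mathcal G_n=\Bigl\{\bx:\ J\in\mathcal J_n,\quad
Q_\mu(\bx)\leq\frac{C_\varepsilon}{|\mathcal J_n|}\,e^JP^{(J)}(\bx)\Bigr\}
\end{equation}
has $Q_\mu(\mathcal G_n)\geq1-\varepsilon$ for all large $n$.

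Let $p$ be any valid $p$-value. Each $P^{(j)}$ is an LR model with
memory. Splitting $\mathcal G_n$ according to the value of $J$, we get
\begin{equation}
Q_\mu(p\leq p^\star/t)
\leq\varepsilon+\frac{C_\varepsilon}{|\mathcal J_n|}\sum_{j\in\mathcal J_n}
e^jP^{(j)}\bigl(p\leq2e^{-j}/t\bigr)
\leq\varepsilon+\frac{2C_\varepsilon}t.
\end{equation}
The right-hand side does not depend on $p$ or $n$. Letting $t\to\infty$
and then $\varepsilon\to0$ completes the proof of Theorem~\ref{thm:main}.

\subsection{Costs of Markov's Inequality and of Memory}

\begin{proof}[Proof of Proposition~\ref{prop:markov}]
As before, we may assume that $\mu$ has compact support and bounded
density. Use the predictions of Eq.~\eqref{eq:learning} for all $n$
trials, maximizing the likelihood over the closure of $\cM$. Let $W_n$,
$B$, and $P$ be given by Eq.~\eqref{eq:WBP}. By Lemmas~\ref{lem:plugin}
and~\ref{lem:mle},
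\begin{equation}
\ln W_n=L_n-\frac\rho2\ln n+O_P\bigl(\sqrt{\ln n}\bigr),\qquad
\ln\frac{B(\bx)}{q^n(\bx)}=-\frac m2\ln n+O_P(1).
\end{equation}
Equation~\eqref{eq:mixture} now shows that $Q_\mu(\bx)/B(\bx)=O_P(1)$.
Since $\E_B(Y_n/W_n)=\E_PY_n\leq1$, the event that
$Q_\mu(\bx)\leq CB(\bx)$ and $Y_n\geq tW_n$ has probability at most $C/t$
under $Q_\mu$. Hence $Y_n/W_n=O_P(1)$, which gives the bound. Finally,
$\Pi_M-\Pi_0$ is an orthogonal projection, so
$\tau+\rho=\kappa+\tr[\Pi(\Pi_M-\Pi_0)]\geq\kappa$, and $\kappa>0$ by
Lemma~\ref{lem:geometry}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
Write $R=R_q$ and $S=S(q)$. For $p\in\cL$, let $\tilde p=Rp/\E_pR$, and
let $\tilde P$ be the product of $\tilde p_1,\ldots,\tilde p_n$. By
Eq.~\eqref{eq:pbr},
\begin{equation}
\text{Prob}(L_n\geq t)\leq\sum_{h=0}^\infty e^{-t-h}\,
\tilde P(t+h\leq L_n<t+h+1).
\end{equation}
It suffices to bound each probability on the right by $C/\sqrt n$. If the
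mean of $L_n$ under $\tilde P$ is at most $nS/4$, this follows from
Chebyshev's inequality. Otherwise, $\E_{\tilde p_k}\ln R\geq S/8$ for at
least $nS/(8\ln R_{\max})$ indices $k$. If $\ln R$ has zero variance
under some $\tilde p$, then $R$ equals $\E_pR\leq1$ on the support of
$p$, so $\E_{\tilde p}\ln R\leq0$. By compactness, the variance is thus
bounded away from zero when the mean is at least $S/8$. So $L_n$ has
variance of order $n$ under $\tilde P$, and the Berry-Esseen theorem for
bounded independent summands gives the required bound.
\end{proof}

\section{Conclusion}

The PBR protocol attains the best exponential rate for rejecting LR with
memory. The targeted protocol attains the best $p$-value itself, up to a
factor that is bounded in probability. In the exponent $\tau$, the term
$\kappa$ is the part of the classical factor $n^{-1/2}$ that survives LR
memory, and $\tr(\Pi\Pi_0)$ is the cost of learning the source. Learning
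the statistical strength itself costs only a constant, because each
target specifies the strength to be presumed.

Validity holds for every $n$, whatever the source does. The optimality
statements are asymptotic, and they concern regular i.i.d. sources
observed for the planned number of trials. Degenerate sources and sources
with zero probabilities are not covered. We have not optimized the
constants or measured the gain at experimental sample sizes. As in the
Bernoulli case~\cite{Wills}, the gain in the log-$p$-value is smaller
than its fluctuation from one experiment to the next.

\appendix*
\section{}

\subsection{Dependence of the Optimal LR Model on the Prediction}
\label{app:geometry}

We prove Lemma~\ref{lem:geometry}. Sums run over $x$. Let $p=\pi_b$ and
$p'=\pi_{b'}$. Equation~\eqref{eq:pbr} gives $\sum b(p'-p)/p\leq0$ and
$\sum b'(p-p')/p'\leq0$. Adding and rearranging, we get
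\begin{equation}
\sum\frac{b\,(p'-p)^2}{pp'}\leq\sum\frac{(p'-p)(b'-b)}{p'}.
\end{equation}
Since $p,p'\leq1$ and $p'\geq b'/R_{\max}$, the Lipschitz property
follows.

Let $q$ be nondegenerate and write $F=F_q$. For $p$ in the affine hull of
$F$, consider the equations
\begin{equation}
\sum bv/p=0\quad\text{for all $v$ parallel to }F. \label{eq:stationary}
\end{equation}
They hold at $b=q$ and $p=\pi_q$, and the Hessian of $D(q\|\cdot)$ is
positive definite. The implicit function theorem provides a smooth
solution $p(b)$ for $b$ near $q$. By nondegeneracy, $p(b)$ stays in the
relative interior of $F$. By Eq.~\eqref{eq:stationary}, $b/p(b)$ has
expectation $1$ at every point of $F$. By continuity, its expectation is
less than $1$ at the finitely many vertices of $\cL$ outside $F$. Thus
Eq.~\eqref{eq:pbr} holds, so $p(b)=\pi_b$ and $F_b=F$.

Write $b=q(1+g)$ and $\pi_b=\pi_q(1+h)$, where $h\in T$ and
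$h=O(\|g\|)$. Equation~\eqref{eq:stationary} says that
$\E_q[h'(1+g)/(1+h)]=0$ for all $h'\in T$. Since $\E_qh'=0$, expansion
gives $h=(1-\Pi)g+O(\|g\|^2)$. Now $\gamma^1_b=\ln(1+g)$ and
$\gamma_b^\Pi=\ln(1+g)-\ln(1+h)$, and both $g$ and $h$ have mean exactly
zero under $q$. Expanding the logarithms gives the first two formulas in
Eq.~\eqref{eq:expansions}. The third follows from
$S(b)=\E_b\ln R_q+\E_b\gamma_b^\Pi$.

Clearly $\kappa=\|\Pi\ell\|^2/V\leq1$. The function $g_0=(q-\pi_q)/q$ is
in $H$. For $v$ parallel to $F$ it satisfies
$(g_0,v/\pi_q)=\sum vR_q-\sum v=0$, so $g_0\in T^\perp$. Also
\begin{equation}
(g_0,\ell)=\sum(q-\pi_q)\ln(q/\pi_q)>0. \label{eq:g0}
\end{equation}
Hence $\Pi\ell\neq0$ and $\kappa>0$. This proves the lemma.

Next we show that regularity is generic. Let $\mathcal N$ be an affine
space of normalized vectors that contains $\cL$, such as the no-signaling
space, and let $\cM$ consist of the positive points of
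$\mathcal N\setminus\cL$. Then $g_0\in M$, so $M_0\neq M$ by
Eq.~\eqref{eq:g0}. Suppose that $q$ is degenerate, with face $F$. Then
$q=p+v'$, where $p=\pi_q$ is a positive point in the relative interior of
a proper face $F'$ of $F$. The vector $v'$ is parallel to $\mathcal N$
and satisfies $\sum v'v/p=0$ for all $v$ parallel to $F$. Such pairs
$(p,v')$ form a manifold of dimension
$\dim F'+\dim\mathcal N-\dim F<\dim\mathcal N$. There are finitely many
pairs of faces, so the degenerate points have volume zero in
$\mathcal N$.

\subsection{Estimating a Source of Given Strength}
\label{app:estimation}

We prove Lemma~\ref{lem:mle}. Put $\delta=|s-S(q)|$, $g=q_k/q-1$, and
$f=q(1+\bar e_k)$, so that $f$ is the empirical distribution. Since $g$
and $\bar e_k$ are bounded, we may assume that $\|\bar e_k\|$ is small.

Suppose first that $S$ is not constant on $\cM$. By regularity and
Eq.~\eqref{eq:expansions}, the differential of $S$ on $\cM$ at $q$ is
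nonzero and has kernel $M_0$. Near $q$, the level sets of $S$ are
therefore smooth hypersurfaces of $\cM$ with smoothly varying tangent
spaces, and $\cM_s$ contains a point $q'$ within $O(\delta)$ of $q$. We
have $D(f\|q_k)\leq D(f\|q')=O(\|\bar e_k\|^2+\delta^2)$. Pinsker's
inequality then gives $\|g\|=O(\|\bar e_k\|+\delta)$.

An embedded manifold coincides with its closure near each of its points.
So $q_k\in\cM$ and $S(q_k)=s$. Hence $g$ is within $O(\|g\|^2)$ of $M$,
and $(g,\ell)=O(\|g\|^2+\delta)$. Since $\Pi_M\ell\neq0$, it follows that
\begin{equation}
(1-\Pi_0)g=O(\|g\|^2+\delta).
\end{equation}
For every $v$ tangent to $\cM_s$ at $q_k$, stationarity of the likelihood
gives $\sum(f-q_k)v/q_k=0$, that is, $\E_q[(\bar e_k-g)v/q_k]=0$. Each
unit vector of $M_0$ is within $O(\|g\|)$ of some such $v/q_k$.
Therefore
\begin{equation}
\Pi_0(\bar e_k-g)=O(\|g\|\,\|\bar e_k-g\|)=O(\|\bar e_k\|^2+\delta^2).
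\end{equation}
The last two equations prove the first claim in this case.

For maximization over the closure of $\cM$, the same argument applies
with $q'=q$, $\delta=0$, and $M$ in place of $M_0$. This proves the
second claim. It also proves the first claim when $S$ is constant, since
then $\cM_s$ is the closure of $\cM$ and $M_0=M$.

\subsection{Exponents for the CHSH Test}
\label{app:chsh}

In the CHSH scenario, $\cL$ is the eight-dimensional polytope cut out of
the no-signaling space by positivity and by the eight relabelings of
Eq.~\eqref{eq:CHSH}~\cite{Fine}. Let $q\in\cM$. The face $F_q$ is proper,
because $q$ is in the affine hull of $\cL$ and $\E_qR_q>1$. It contains
the positive point $\pi_q$, so it lies in a CHSH facet. After relabeling,
this is the facet of Eq.~\eqref{eq:CHSH}. Its vertices are the eight
deterministic strategies that lose at exactly one setting pair, and each
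losing combination is produced by exactly one of them. Since $\pi_q$ is
positive, it gives positive weight to all eight. So $F_q$ is the whole
facet and $q$ is nondegenerate. By Eq.~\eqref{eq:g0}, $q$ is regular.

For $v$ parallel to the facet, $(\ell,v/\pi_q)=\sum vR_q\ln R_q$. Hence
$\kappa=1$ exactly when $\E_p(R_q\ln R_q)$ is the same at all eight
vertices. Suppose that $q$ has unbiased outcomes, with winning
probability $w_{st}$ at the settings $s,t\in\{1,2\}$. Then $q$ is
invariant under flipping both outcomes, and so is $\pi_q$ by uniqueness.
At the settings $s,t$, the ratio $R_q$ thus takes one value $R^+_{st}$ on
wins and one value $R^-_{st}$ on losses. Since $\E_pR_q=1$ at all eight
vertices, the difference $R^+_{st}-R^-_{st}$ does not depend on $s,t$. It
is nonzero because $q\neq\pi_q$. Likewise, $\kappa=1$ exactly when
$R^+_{st}\ln R^+_{st}-R^-_{st}\ln R^-_{st}$ does not depend on $s,t$. By
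strict convexity of $z\ln z$, this forces $R^\pm_{st}=R^\pm$ for all
$s,t$. The normalization $w_{st}/R^++(1-w_{st})/R^-=1$ then shows that
the $w_{st}$ are equal.

Now let $q$ be isotropic. Equation~\eqref{eq:pbr} shows that $\pi_q$
equals $3/32$ on winning combinations and $1/32$ on losing ones. Thus
$R_q$ depends only on whether the trial is won, and $\kappa=1$. The
vector $q\ell$ is tangent to the line of isotropic sources, so
$\ell\in M$ and $\rho=1+\tr(\Pi\Pi_0)=2-\tau$. Moreover, $M_0=\{v/q\}$
and $T=\{v/\pi_q\}$, where $v$ ranges over the vectors parallel to the
facet.

Write the outcomes as $o,o'=\pm1$, and let
$\epsilon_{st}=1-2\delta_{s,2}\delta_{t,2}$, so that a win means
$oo'=\epsilon_{st}$. The vectors parallel to the facet are
\begin{equation}
v(s,t,o,o')=o\alpha_s+o'\beta_t+oo'c_{st},\qquad \sum_{s,t}\epsilon_{st}c_{st}=0.
\end{equation}
The sums of $v^2$ over winning and losing combinations are, respectively,
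\begin{equation}
\omega_\pm(v)=2\sum_{s,t}\bigl[(\alpha_s\pm\epsilon_{st}\beta_t)^2+c_{st}^2\bigr].
\end{equation}
Both singular values of the matrix $(\epsilon_{st})$ are $\sqrt2$. The
two quadratic forms therefore have a common orthogonal basis on which
$\nu=\omega_+/\omega_-$ takes the value $1$ three times and each of the
values $3\pm2\sqrt2$ twice. All inner products among vectors $v/q$ and
$v'/\pi_q$ are linear combinations of the two associated bilinear forms,
so they vanish for distinct basis vectors $v$ and $v'$. Consequently,
$\tr(\Pi\Pi_0)$ is the sum over the basis of
\begin{equation}
1-\frac{(v/q,v/\pi_q)^2}{\|v/q\|^2\,\|v/\pi_q\|^2}
=1-\frac{(\nu+3)^2}{\bigl(\frac\nu w+\frac1{1-w}\bigr)\bigl(\nu w+9(1-w)\bigr)}
=\sigma(\nu).
\end{equation}
This proves Eq.~\eqref{eq:chsh_tau}. At $w=(2+\sqrt2)/4$ we have
$\zeta=8(3-2\sqrt2)$, which gives $\sigma(1)\approx0.0790$,
$\sigma(3+2\sqrt2)\approx0.0931$, and $\sigma(3-2\sqrt2)\approx0.0229$.

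\end{document}
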